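\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ep}{\hfill$\square$}
\allowdisplaybreaks

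\title{Continuous time q-learning for mean-field control\\ with nonsmooth value functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves the weak martingale characterization of Wei and Yu for entropy-regularized mean-field control without assuming that the optimal value function is differentiable. The data are bounded and Lipschitz, the volatility is controlled and nondegenerate, and no concavity is imposed. We show that: (i) the optimal integrated q-function exists at every point and equals minus the temperature times the relative entropy distance to the set of optimal initial policies; (ii) every Borel selection from this set gives an essential q-function for which the weak martingale condition holds exactly along all controlled trajectories; and (iii) under a one-sided continuity condition there are no other solutions. For candidate values that are Lipschitz in a weak norm, it is enough to test policies arbitrarily close to the target policy over arbitrarily short times. Three examples show that continuous solutions may fail to exist in smooth models, and that neither the one-sided continuity nor the nondegeneracy can be omitted.
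\end{abstract}

\section{Introduction}

In a mean-field control (MFC) problem, a social planner steers the distribution of a large population of interacting agents. When the model is unknown, the planner needs a criterion for optimality that involves only observed distributions and rewards. Continuous time q-learning, introduced for a single agent by Jia and Zhou \cite{JZ}, provides such a criterion in the form of a martingale condition.

Wei and Yu \cite{WY} carried this theory over to MFC. They distinguished the \emph{integrated} q-function, which measures the first order effect of a test policy, from the \emph{essential} q-function, whose Gibbs measure is the policy to be learnt. Their main result \cite[Theorem 4.4]{WY} identifies the optimal value function $J^*$ and the optimal essential q-function, among continuous candidates, by a consistency condition and a weak martingale condition. The result has since been extended to jump-diffusions and mean-field games in \cite{WYY} and to controlled common noise in \cite{RWYZ1,RWYZ2}. Related policy gradient methods are developed in \cite{FGLPS,CGPZ}. In \cite{WY,WYY,RWYZ1,RWYZ2}, the q-functions are defined through derivatives of the value function in the measure variable, and the proofs apply It\^o's formula to the candidate. For a single agent with uncontrolled nondegenerate volatility, Asero, Bandini, Cosso and Perelli \cite{ABCP} recently removed the smoothness requirement. They replace the gradient by a martingale integrand, which is defined up to null sets that the state does not charge.

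In MFC the lack of smoothness is of a different nature. Without concavity, optimal policies need not be unique and $J^*$ has kinks, even for smooth data and nondegenerate noise; see \cite{BC}. For drift control, $J^*$ is known to be $C^1$ on an open dense set \cite{CS} and differentiable almost everywhere in a suitable sense \cite{CD}. This is not enough for q-learning, because the population distribution moves deterministically and a test policy can keep it on a kink for a whole interval of time. In Section \ref{sec:ex1} we give a smooth model in which no essential q-function exists in the pointwise sense of \cite{WY}.

Our first contribution is a formula for the optimal integrated q-function that holds at every point. Let $\Oc(t,\mu)$ be the set of initial values of optimal policies from $(t,\mu)$, let $\gamma$ be the temperature, and let $D_\mu$ be the relative entropy averaged over $\mu$. Theorem \ref{thm:q} states that
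\[
q^*(t,\mu,h)=-\gamma\min_{\pi\in\Oc(t,\mu)}D_\mu(h\|\pi).
\]
In particular, the integral representation of \cite{WY} holds at $(t,\mu)$ exactly when the optimal initial policy is unique.

Our second and main contribution, Theorem \ref{thm:main}, is that the weak martingale characterization nevertheless survives. For \emph{every} Borel selection $\pi^*(t,\mu)\in\Oc(t,\mu)$, the pair $(J^*,\gamma\log\pi^*)$ satisfies the weak martingale condition along \emph{every} trajectory, including those that remain on a kink. Conversely, these are the only solutions, up to the usual additive term, once continuity of the candidate q-function is relaxed to a one-sided condition. No regularity of the candidate value is needed for this. If the candidate value is Lipschitz in a weak norm, as $J^*$ always is, then the ball of test policies and the duration of the tests can be arbitrarily small.

We assume bounded Lipschitz data and nondegenerate volatility, which may depend on the state, the distribution and the action. Thus we remove all differentiability hypotheses of \cite{WY}, on the data as well as on $J^*$, but we do not cover its unbounded examples, where $J^*$ is explicit and smooth. Some hypothesis on the noise is unavoidable: Section \ref{sec:ex3} shows that the theorem fails for a smooth degenerate model.

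The proof rests on a rejoining argument. A short deviation from an optimal trajectory can be compensated by a much smaller deviation that lasts much longer, at a negligible entropy cost. This is in the spirit of the classical proofs of semiconcavity in the calculus of variations \cite{CSin}; see \cite{BF} for deterministic MFC. The formula for $q^*$ is of Danskin type. The idea that a nonsmooth function may obey an exact chain rule along all curves is familiar from envelope theorems \cite{MS} and from nonsmooth analysis \cite{MP,BP}. Lipschitz estimates for MFC values in weak norms were obtained for smooth data and drift control in \cite{DDJ}, and minimax duality for controlled Fokker--Planck equations is used in \cite{Dau}.

The paper proceeds as follows. Section \ref{sec:form} sets up the problem. Section \ref{sec:q} contains the rejoining lemma and the formula for $q^*$. Section \ref{sec:mart} proves the weak martingale characterization. Section \ref{sec:ex} presents the examples and Section \ref{sec:concl} concludes. The a priori estimates are proved in Appendix \ref{app}.

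\section{Problem Formulation}\label{sec:form}

\subsection{Exploratory Formulation}

Fix $T>0$, $\gamma>0$ and $\beta\ge0$. The action space $\Ac$ is a closed subset of a Euclidean space, and policies are densities with respect to a probability measure $\rho$ on $\Ac$. If $\rho$ has a Lebesgue density, this is the Shannon entropy setting of \cite{WY} with running reward $r+\gamma\log(d\rho/da)$. The space $\Pc_2=\Pc_2(\R^d)$ carries the Wasserstein distance $\Wc_2$, and $M_2(\mu):=\int|x|^2\mu(dx)$. Matrices carry the Frobenius norm. The drift $b$, the diffusion matrix $\Sigma=\sigma\sigma^\top$ and the running reward $r$ are functions of $(t,x,\mu,a)$, and the terminal reward $g$ is a function of $(x,\mu)$. The following assumption is in force throughout, except in Section \ref{sec:ex3}.

\begin{Assumption}\label{ass}
There is $L\ge1$ such that $\Sigma\ge L^{-1}I$, and each $\psi\in\{b,\Sigma,r,g\}$ is continuous, is bounded by $L$ and satisfies
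\[
|\psi(t,x,\mu,a)-\psi(t',x',\mu',a)|\le L\big(|t-t'|^{1/2}+|x-x'|+\Wc_1(\mu,\mu')\big).
\]
\end{Assumption}

A \emph{kernel} is a Borel function $h(a|x)\ge0$ with $\int h(a|x)\rho(da)=1$ for all $x$. We write
\[
\E_{\mu,h}[f]:=\iint f(x,a)h(a|x)\rho(da)\mu(dx),\qquad D_\mu(h\|k):=\E_{\mu,h}\Big[\log\frac hk\Big].
\]
Let $\Kc$ be the set of kernels $h\in C(\R^d;L^1(\rho))$ with $\log h$ bounded. We say that $h_n\to h$ in $\Kc$ if the $\log h_n$ are uniformly bounded and $h_n\to h$ in $C(\R^d;L^1(\rho))$, that is, locally uniformly in $x$.

Set $\Lc_{t,\mu}\varphi(x,a):=b(t,x,\mu,a)\cdot\nabla\varphi(x)+\frac12\Tr(\Sigma(t,x,\mu,a)\nabla^2\varphi(x))$. A \emph{trajectory} $\m=(\mu_s,h_s)_{s\in[t,T]}$ from $(t,\mu)\in[0,T]\times\Pc_2$ consists of a weakly continuous curve of probability measures and a jointly Borel family of kernels such that
\begin{equation}\label{FP}
\int\varphi\,d\mu_s=\int\varphi\,d\mu+\int_t^s\E_{\mu_\tau,h_\tau}[\Lc_{\tau,\mu_\tau}\varphi]\,d\tau,\qquad\varphi\in C_c^\infty(\R^d),\ s\in[t,T].
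\end{equation}
By the superposition principle for bounded Borel coefficients \cite{Fig}, this means that $\mu_s$ is the law of $X_s$ for a weak solution of the exploratory equation
\[
dX_s=b_{h_s}(s,X_s,\mu_s)\,ds+\Sigma_{h_s}(s,X_s,\mu_s)^{1/2}dW_s,
\]
where the subscript denotes the average over $h_s(a|X_s)\rho(da)$. Hence It\^o's formula is available, and for a constant $C_0$,
\begin{equation}\label{holder}
\Wc_2(\mu_s,\mu_{s'})\le C_0|s-s'|^{1/2}.
\end{equation}
For $h\in\Kc$, an \emph{$h$-trajectory} is a trajectory with $h_s\equiv h$. One exists from every $(t,\mu)$, since McKean--Vlasov equations with bounded continuous coefficients have weak solutions \cite{Fun}. We never use uniqueness.

It is convenient to discount to time zero. With $\hat g(\mu):=\int g(x,\mu)\mu(dx)$, define
\begin{align*}
R(t,\mu,h)&:=e^{-\beta t}\E_{\mu,h}[r(t,\cdot,\mu,\cdot)-\gamma\log h]\in[-\infty,L],\\
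V(t,\mu)&:=\sup_{\m}\Big\{\int_t^TR(s,\mu_s,h_s)\,ds+e^{-\beta T}\hat g(\mu_T)\Big\},
\end{align*}
where $\m$ ranges over the trajectories from $(t,\mu)$. We denote the expression in braces by $e^{-\beta t}J(\m)$. The optimal value function is $J^*(t,\mu):=e^{\beta t}V(t,\mu)$. For a function $U$ on $[0,T]\times\Pc_2$ and a trajectory $\m$ from $(t,\mu)$, put
\[
I_U(\m;\Delta):=U(t+\Delta,\mu_{t+\Delta})-U(t,\mu)+\int_t^{t+\Delta}R(s,\mu_s,h_s)\,ds.
\]
Trajectories can be restricted and concatenated, which gives the dynamic programming principle:
\begin{equation}\label{DPP}
I_V(\m;\Delta)\le0\ \text{ for every }\m,\qquad I_V(\m;\Delta)=0\ \text{ for optimal }\m.
\end{equation}

\subsection{The Optimal Value Function and Optimal Policies}

For $\alpha\in(0,1]$, let $\Phi_\alpha$ be the set of $\varphi\in C^2(\R^d)$ with $\varphi(0)=0$ and $|\nabla\varphi(0)|+\sup|\nabla^2\varphi|+[\nabla^2\varphi]_{C^\alpha}\le1$. This set is compact in $C^2_{\rm loc}$, so $C(\Phi_\alpha)$ is a separable Banach space. We denote its norm by $\|\cdot\|_\alpha$ and regard $\mu\in\Pc_2$ as the element $\varphi\mapsto\int\varphi\,d\mu$ of it.

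\begin{Definition}
A function $U:[0,T]\times\Pc_2\to\R$ is \emph{regular} if it is continuous and, for some $\alpha\in(0,1]$, it is Lipschitz for $|t-s|+\|\mu-\nu\|_\alpha$ on every set $[0,T']\times\{M_2\le K\}$ with $T'<T$ and $K<\infty$.
\end{Definition}

For instance, locally Lipschitz functions of time, mean and covariance are regular, and so are maxima and minima of finitely many regular functions.

For $\zeta=(p,M)\in\R^d\times\mathbb S^d$, we introduce the Hamiltonian and its Gibbs density
\[
H(t,x,\mu,a,\zeta):=\big(b\cdot p+\tfrac12\Tr(\Sigma M)+r\big)(t,x,\mu,a),\quad
\Gamma(a|t,x,\mu,\zeta):=\frac{e^{H(t,x,\mu,a,\zeta)/\gamma}}{\int e^{H(t,x,\mu,a',\zeta)/\gamma}\rho(da')}.
\]
Given constants $\alpha$ and $C_*$, let $\Zc_t$ be the set of fields $\zeta:[t,T)\times\R^d\to\R^d\times\mathbb S^d$ such that, for $s\le s'$,
\begin{equation}\label{Z}
|\zeta(s,x)|\le\frac{C_*}{(T-s)^{1/2}},\qquad
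|\zeta(s,x)-\zeta(s',x')|\le C_*\frac{(|s-s'|^{1/2}+|x-x'|)^\alpha}{(T-s')^{(1+\alpha)/2}}.
\end{equation}
A \emph{Gibbs trajectory} is a trajectory with $h_s(a|x)=\Gamma(a|s,x,\mu_s,\zeta(s,x))$ for some $\zeta\in\Zc_t$. Its kernels belong to $\Kc$ and satisfy
\begin{equation}\label{logbound}
|\log h_s|\le C(T-s)^{-1/2}.
\end{equation}

\begin{Proposition}\label{prop:reg}
The function $V$ is regular, and an optimal trajectory exists from every $(t,\mu)$. There are $\alpha\in(0,1)$ and $C_*$, depending only on $(d,L,T,\beta,\gamma)$, such that every optimal trajectory becomes a Gibbs trajectory after its kernels are modified on a $ds\,\mu_s(dx)\rho(da)$-null set.
\end{Proposition}

The proof is given in Appendix \ref{app}. In particular the supremum is attained by a positive feedback policy, so the value does not change if trajectories are required to come from admissible feedback policies in the sense of \cite{WY}. We fix these $\alpha$ and $C_*$ in \eqref{Z} and define, for $t<T$, the set of \emph{optimal initial policies}
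\[
\Oc(t,\mu):=\{h_t:\ (\mu_s,h_s)_s\text{ is an optimal Gibbs trajectory from }(t,\mu)\}\subset\Kc.
\]
Up to $\mu\otimes\rho$-null sets, it does not depend on the choice of versions. Indeed, $h_t(\mu\otimes\rho)$ is the weak limit of the averages of $h_s(\mu_s\otimes\rho)$ over $s\in[t,t+\Delta]$.

Suppose $(t_n,\mu_n)\to(t,\mu)$ with $t<T$. We say that trajectories $\m^n$ from $(t_n,\mu_n)$ are \emph{tangent} to $k\in\Kc$ if $h^n_{s_n}\to k$ in $\Kc$ whenever $t_n\le s_n\to t$. A single trajectory is treated as a constant sequence. Thus $k$-trajectories are tangent to $k$, and a Gibbs trajectory is tangent to its initial kernel.

\begin{Lemma}\label{lem:comp}
If $(t_n,\mu_n)\to(t,\mu)$ with $t<T$, then any optimal Gibbs trajectories from $(t_n,\mu_n)$ have a subsequence tangent to an element of $\Oc(t,\mu)$. Moreover, there is a Borel function $\pi^*(a|t,x,\mu)$ such that $\pi^*(\cdot|t,\cdot,\mu)\in\Oc(t,\mu)$ for all $t<T$ and $\mu\in\Pc_2$.
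\end{Lemma}
\textbf{Proof.} Extend the curves $\mu^n$ and the fields $\zeta^n$ as constants in time to the left of $t_n$. By \eqref{holder}, \eqref{Z} and the Arzel\`a--Ascoli theorem, along a subsequence the curves converge uniformly in $\Wc_1$ and the fields converge locally uniformly on $[0,T)\times\R^d$. Passing to the limit in \eqref{FP} gives a Gibbs trajectory from $(t,\mu)$. The rewards converge by \eqref{logbound} and dominated convergence, so the limit is optimal by the continuity of $V$. The convergence of the fields shows that the subsequence is tangent to the initial kernel of the limit.

The same argument shows that the set of initial fields $\zeta(t,\cdot)$ of optimal Gibbs trajectories from $(t,\mu)$ is a nonempty compact subset of the Polish space $C(\R^d;\R^d\times\mathbb S^d)$ and is upper semicontinuous in $(t,\mu)$. The Kuratowski--Ryll-Nardzewski theorem gives a Borel selection, which we insert into $\Gamma$. \ep

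\section{q-Functions without Differentiability}\label{sec:q}

\subsection{A Rejoining Lemma}

We write $y=(t,\mu)$. For a kernel $h$, define the \emph{velocity} $v(y,h)\in C(\Phi_\alpha)$ by $v(y,h)(\varphi):=\E_{\mu,h}[\Lc_{t,\mu}\varphi]$. It is affine in $h$. Set $|h-k|_\mu:=\iint(1+|x|)|h-k|\,d\rho\,d\mu$.

\begin{Lemma}\label{lem:vel}
The following statements hold for every $\alpha\in(0,1]$.
\begin{itemize}
\item[(i)] $\|v(y,h)-v(y,k)\|_\alpha\le C|h-k|_\mu$, and $\Kc$ is dense in the set of kernels for $|\cdot|_\mu$.
\item[(ii)] If $y_n=(t_n,\mu_n)\to y$, and $h_n\to h$ and $k_n\to k$ in $\Kc$, then $v(y_n,h_n)\to v(y,h)$, $R(y_n,h_n)\to R(y,h)$ and $D_{\mu_n}(h_n\|k_n)\to D_\mu(h\|k)$.
\item[(iii)] Along any trajectory, $\mu_{s'}-\mu_s=\int_s^{s'}v(\tau,\mu_\tau,h_\tau)d\tau$ in $C(\Phi_\alpha)$. In particular, $s\mapsto\mu_s$ is Lipschitz in this space and has derivative $v(s,\mu_s,h_s)$ for a.e.\ $s$.
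\end{itemize}
\end{Lemma}
\textbf{Proof.} We have $|\Lc_{t,\mu}\varphi|\le C(1+|x|)$ for $\varphi\in\Phi_\alpha$, which gives the bound in (i). For the density, approximate $x\mapsto h(\cdot|x)\in L^1(\rho)$ by simple functions whose values are densities with bounded logarithm, and then approximate the indicators by a continuous partition of unity.

In (ii), the functions $x\mapsto\int\Lc_{t_n,\mu_n}\varphi\,h_n\,d\rho$ converge locally uniformly, and uniformly in $\varphi$, to a locally equicontinuous family. All of them are bounded by $C(1+|x|)$. As $\Wc_2(\mu_n,\mu)\to0$, their integrals converge uniformly in $\varphi$. The other two limits are obtained in the same way, with bounded integrands.

For (iii), It\^o's formula extends \eqref{FP} to $\Phi_\alpha$. The map $\tau\mapsto v(\tau,\mu_\tau,h_\tau)$ is bounded, and it is Borel because point evaluations generate the Borel sets of $C(\Phi_\alpha)$. We conclude by Lebesgue's differentiation theorem for Bochner integrals. \ep

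Consequently, if trajectories $\m^n$ from $y_n\to y$ are tangent to $k$ and $\Delta_n\to0+$, then
\begin{equation}\label{expand}
\mu^n_{t_n+\Delta_n}=\mu_n+\Delta_nv(y,k)+o(\Delta_n),\qquad
\int_{t_n}^{t_n+\Delta_n}R(s,\mu^n_s,h^n_s)\,ds=\Delta_nR(y,k)+o(\Delta_n).
\end{equation}
For $\pi\in\Kc$, the linearization of $R(y,\cdot)$ at $\pi$ is $\ell_{y,\pi}(h):=e^{-\beta t}\E_{\mu,h}[r(t,\cdot,\mu,\cdot)-\gamma\log\pi]$. It satisfies
\begin{equation}\label{Rl}
R(y,h)=\ell_{y,\pi}(h)-\gamma e^{-\beta t}D_\mu(h\|\pi).
\end{equation}
The next lemma is the main tool of the paper. The time increment in it may have either sign.

\begin{Lemma}[Rejoining]\label{lem:rejoin}
Let $U$ be regular, $y=(t,\mu)$ with $t<T$, $\pi\in\Kc$, and let $h$ be a kernel. Let $y_n=(t_n,\mu_n)$ and $y_n'=(t_n+\tau_n,\mu_n')$ converge to $y$, where the $\tau_n\ne0$ have a common sign and $(\mu_n'-\mu_n)/\tau_n\to v(y,h)$ in the norm $\|\cdot\|_\alpha$ associated with $U$. Assume that:
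\begin{itemize}
\item[(a)] there are trajectories $\m^n$ from $y_n$, tangent to $\pi$, such that $I_U(\m^n;\Delta_n)\ge-o(\Delta_n)$ whenever $\Delta_n\to0+$;
\item[(b)] there is $\delta>0$ such that, if $k\in\Kc$, $D_\mu(\pi\|k)<\delta$ and $\Delta_n\to0+$, then for large $n$ the $k$-trajectories $\m$ from $y_n'$ satisfy $I_U(\m;\Delta_n)\le0$.
\end{itemize}
Then $U(y_n')-U(y_n)\ge-\tau_n\ell_{y,\pi}(h)-o(|\tau_n|)$.
\end{Lemma}
\textbf{Proof.} Write $\ell=\ell_{y,\pi}$. Fix $\varepsilon>0$ and $\tilde h\in\Kc$ with $|\tilde h-h|_\mu\le\varepsilon$. For $N\ge2$ put
\[
\Delta_n:=N|\tau_n|,\qquad k:=\pi-\frac{\tau_n}{\Delta_n}(\tilde h-\pi).
\]
The function $k$ does not depend on $n$, and $|k/\pi-1|\le C_\varepsilon/N$. For $N$ large we therefore have $k\in\Kc$ and $D_\mu(\pi\|k)+D_\mu(k\|\pi)\le C_\varepsilon/N^2<\delta$. By construction,
\begin{equation}\label{balance}
\tau_n\tilde h+\Delta_nk=(\tau_n+\Delta_n)\pi.
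\end{equation}
Follow $\m^n$ from $y_n$, and a $k$-trajectory from $y_n'$, until the common time $s_n:=t_n+\tau_n+\Delta_n$. Call the resulting distributions $\nu_n$ and $\nu_n'$. By \eqref{expand} and \eqref{balance},
\[
\nu_n'-\nu_n=\tau_n\big(v(y,h)-v(y,\tilde h)\big)+o(|\tau_n|).
\]
As $U$ is regular, $|U(s_n,\nu_n')-U(s_n,\nu_n)|\le C\varepsilon|\tau_n|+o(|\tau_n|)$, with $C$ independent of $\varepsilon$ and $N$. On the other hand, (a), (b), \eqref{expand} and \eqref{Rl} give
\begin{align*}
U(y_n)&\le U(s_n,\nu_n)+(\tau_n+\Delta_n)\ell(\pi)+o(|\tau_n|),\\
U(y_n')&\ge U(s_n,\nu_n')+\Delta_n\big(\ell(k)-\gamma C_\varepsilon/N^2\big)-o(|\tau_n|).
\end{align*}
We subtract, use \eqref{balance} again, and note that $|\ell(\tilde h)-\ell(h)|\le C\varepsilon$. This yields
\[
\liminf_{n\to\infty}\frac{U(y_n')-U(y_n)+\tau_n\ell(h)}{|\tau_n|}\ge-C\varepsilon-\frac{\gamma C_\varepsilon}{N}.
\]
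Let $N\to\infty$ and then $\varepsilon\to0$. \ep

\subsection{The Optimal Integrated q-function}

Let $h\in\Kc$ and let $\m$ be an $h$-trajectory from $(t,\mu)$. The reward for following $\m$ during a time $\Delta$ and acting optimally afterwards is
\[
Q_\Delta(t,\mu,h)=J^*(t,\mu)+e^{\beta t}I_V(\m;\Delta).
\]
As in \cite{WY}, the optimal integrated q-function $q^*(t,\mu,h)$ is the derivative of $Q_\Delta$ at $\Delta=0+$. Its existence is part of the next result.

\begin{Theorem}[Formula for the integrated q-function]\label{thm:q}
For every $t<T$, $\mu\in\Pc_2$ and $h\in\Kc$, and every choice of the $h$-trajectory, this derivative exists and
\begin{equation}\label{danskin}
q^*(t,\mu,h)=-\gamma\min_{\pi\in\Oc(t,\mu)}D_\mu(h\|\pi).
\end{equation}
The representation $q^*(t,\mu,h)=\E_{\mu,h}[q_e-\gamma\log h]$ holds for some $q_e(x,a)$ and all $h\in\Kc$ if and only if all elements of $\Oc(t,\mu)$ coincide $\mu\otimes\rho$-a.e.
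\end{Theorem}
\textbf{Proof.} Let $y=(t,\mu)$, $\epsilon_n\downarrow0$ and $z_n:=(t+\epsilon_n,\mu_{t+\epsilon_n})$. By \eqref{expand}, $(\mu_{t+\epsilon_n}-\mu)/\epsilon_n\to v(y,h)$. We apply Lemma \ref{lem:rejoin} twice with $U=V$. By \eqref{DPP}, condition (b) always holds, and (a) holds for optimal trajectories tangent to $\pi$.

First take any $\pi\in\Oc(y)$, with $y_n=y$ and $y_n'=z_n$. We get $V(z_n)-V(y)\ge-\epsilon_n\ell_{y,\pi}(h)-o(\epsilon_n)$. By \eqref{expand} and \eqref{Rl},
\[
\liminf_nI_V(\m;\epsilon_n)/\epsilon_n\ge-\gamma e^{-\beta t}D_\mu(h\|\pi).
\]
Next, by Lemma \ref{lem:comp}, optimal Gibbs trajectories from $z_n$ are tangent to some $\bar\pi\in\Oc(y)$ along a subsequence. Take $y_n=z_n$, $y_n'=y$ and $\tau_n=-\epsilon_n$. We get $V(y)-V(z_n)\ge\epsilon_n\ell_{y,\bar\pi}(h)-o(\epsilon_n)$, so along this subsequence
\[
\limsup_nI_V(\m;\epsilon_n)/\epsilon_n\le-\gamma e^{-\beta t}D_\mu(h\|\bar\pi).
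\]
Hence $\bar\pi$ attains the minimum. Since $(\epsilon_n)$ was arbitrary, \eqref{danskin} follows.

If $\Oc(y)$ reduces to one element $\pi$ up to null sets, take $q_e=\gamma\log\pi$. Conversely, the representation makes $q^*(y,\cdot)$ strictly concave modulo null sets, whereas every element of $\Oc(y)$ maximizes it by \eqref{danskin}. \ep

\section{Weak Martingale Characterizations}\label{sec:mart}

A \emph{candidate} is a pair consisting of an arbitrary function $\hat J:[0,T]\times\Pc_2\to\R$ and a Borel function $\hat q_e:[0,T)\times\R^d\times\Pc_2\times\Ac\to\R$ with the following property. The function
\[
\hat\kappa(t,x,\mu):=\gamma\log\int_\Ac e^{\hat q_e(t,x,\mu,a)/\gamma}\rho(da)
\]
is finite, and the Gibbs policy $\hat\pi:=e^{(\hat q_e-\hat\kappa)/\gamma}$ satisfies $\hat\pi(t,\mu):=\hat\pi(\cdot|t,\cdot,\mu)\in\Kc$ for each $(t,\mu)$. No continuity in $(t,\mu)$ is required. The two conditions of \cite[Theorem 4.4]{WY} are the \emph{consistency condition}
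\begin{equation}\label{C}
\hat J(T,\mu)=\hat g(\mu),\qquad\int_{\R^d}\hat\kappa(t,x,\mu)\mu(dx)=0\qquad\text{for all }t<T,\ \mu\in\Pc_2,
\end{equation}
and the \emph{weak martingale condition} along a trajectory from $(t,\mu)$,
\begin{equation}\label{M}
e^{-\beta s}\hat J(s,\mu_s)-e^{-\beta t}\hat J(t,\mu)+\int_t^se^{-\beta\tau}\E_{\mu_\tau,h_\tau}\big[(r-\hat q_e)(\tau,\cdot,\mu_\tau,\cdot)\big]d\tau=0.
\end{equation}
Both are understood to include absolute convergence of the integrals. We replace the continuity of $\hat q_e$ by the following condition.

\begin{Definition}
The policy $\hat\pi$ is \emph{forward continuous} if, from every $(t,\mu)$ with $t<T$, there is a trajectory with the constant kernel $\hat\pi(t,\mu)$ along which
\begin{equation}\label{F}
\lim_{\Delta\downarrow0}\frac1\Delta\int_t^{t+\Delta}D_{\mu_s}\big(\hat\pi(t,\mu)\,\|\,\hat\pi(s,\mu_s)\big)\,ds=0.
\end{equation}
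\end{Definition}

Like \eqref{M}, this condition involves only the candidate and observed quantities. It is automatic if $\hat q_e$ is continuous and is bounded on $\{t\le T'\}$ for each $T'<T$.

\begin{Theorem}[Characterization of the optimal value function and essential q-functions]\label{thm:main}
Under Assumption \ref{ass}, the following statements about a candidate $(\hat J,\hat q_e)$ are equivalent.
\begin{itemize}
\item[(i)] $\hat J=J^*$ and, for every $t<T$ and $\mu\in\Pc_2$, we have $\int\hat\kappa(t,x,\mu)\mu(dx)=0$ and $\hat\pi(t,\mu)$ coincides $\mu\otimes\rho$-a.e.\ with an element of $\Oc(t,\mu)$.
\item[(ii)] Condition \eqref{C} holds, $\hat\pi$ is forward continuous, and \eqref{M} holds along every trajectory for all $0\le t\le s\le T$.
\item[(iii)] Condition \eqref{C} holds, $\hat\pi$ is forward continuous, $\hat J$ is regular, and there is a function $\delta:[0,T)\times\Pc_2\to(0,\infty)$ such that \eqref{M} holds along the $k$-trajectories from $(t,\mu)$ whenever
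\[
k\in\Kc,\qquad D_\mu(\hat\pi(t,\mu)\|k)<\delta(t,\mu),\qquad t\le s<(t+\delta(t,\mu))\wedge T.
\]
\end{itemize}
Candidates with these properties always exist. For each of them and every trajectory $\m$ from $(t,\mu)$,
\begin{equation}\label{gap}
J^*(t,\mu)-J(\m)=\gamma\int_t^Te^{-\beta(s-t)}D_{\mu_s}\big(h_s\,\|\,\hat\pi(s,\mu_s)\big)\,ds.
\end{equation}
In particular, the closed-loop equation under $\hat\pi$ has a solution from every $(t,\mu)$, and its solutions are exactly the optimal trajectories.
\end{Theorem}

Both the necessity of \eqref{M} and the sufficiency of local tests come from the following chain rule.

\begin{Lemma}\label{lem:chain}
Let $U$ be regular, and let $\pi(y)\in\Kc$ and $\delta(y)>0$ be given for each $y=(t,\mu)\in[0,T)\times\Pc_2$. Assume that, for every such $y$:
\begin{itemize}
\item[(a$'$)] some trajectory $\m$ from $y$ is tangent to $\pi(y)$ and satisfies $I_U(\m;\Delta)\ge-o(\Delta)$;
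\item[(b$'$)] $I_U(\m;\Delta)\le0$ for the $k$-trajectories $\m$ from $y$ whenever $k\in\Kc$, $D_\mu(\pi(y)\|k)<\delta(y)$ and $\Delta<\delta(y)\wedge(T-t)$.
\end{itemize}
Then, along every trajectory, with $y_s:=(s,\mu_s)$,
\begin{equation}\label{chain}
U(y_s)-U(y_t)+\int_t^s\ell_{y_\tau,\pi(y_\tau)}(h_\tau)\,d\tau=0,\qquad t\le s<T.
\end{equation}
\end{Lemma}
\textbf{Proof.} By Lemma \ref{lem:vel}(iii), $f(s):=U(y_s)$ is locally Lipschitz on $[t,T)$. It suffices to compute $f'$ almost everywhere. Consider the map
\[
\theta(s):=\big(\delta(y_s),\ \sup|\log\pi(y_s)|,\ \pi(y_s)\big)
\]
into the separable metrizable space $\R^2\times C(\R^d;L^1(\rho))$. For each set $O$ in a countable base of this space, only countably many points of $\theta^{-1}(O)$ are isolated in $\theta^{-1}(O)$ from the left or from the right. Hence, for all but countably many $s\in(t,T)$, there are sequences $\tau_n\to0$ of each sign with $\theta(s+\tau_n)\to\theta(s)$. This classical observation of W.~H.~Young requires no measurability.

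Fix such an $s$ at which $f$ is differentiable and $\dot\mu_s=v(y_s,h_s)$. Almost every $s$ qualifies. We apply Lemma \ref{lem:rejoin} with $y_n=y=y_s$, $y_n'=y_{s+\tau_n}$, $\pi=\pi(y_s)$ and $h=h_s$. Condition (a) follows from (a$'$). To check (b), let $k\in\Kc$ satisfy $D_{\mu_s}(\pi(y_s)\|k)<\delta(y_s)$. By Lemma \ref{lem:vel}(ii),
\[
\lim_nD_{\mu_{s+\tau_n}}(\pi(y_n')\|k)=D_{\mu_s}(\pi(y_s)\|k)<\delta(y_s)=\lim_n\delta(y_n').
\]
So, if $\Delta_n\to0+$, then (b$'$) applies to $k$ and $\Delta_n$ at $y_n'$ for large $n$. We obtain
\[
f(s+\tau_n)-f(s)\ge-\tau_n\ell_{y_s,\pi(y_s)}(h_s)-o(|\tau_n|).
\]
Positive $\tau_n$ give $f'(s)\ge-\ell_{y_s,\pi(y_s)}(h_s)$, and negative $\tau_n$ give the opposite inequality. \ep

\textbf{Proof of Theorem \ref{thm:main}.} Put $U(t,\mu):=e^{-\beta t}\hat J(t,\mu)$. Each of (i)--(iii) implies \eqref{C}, and then $\E_{\mu,h}[\hat q_e]=\gamma\E_{\mu,h}[\log\hat\pi]$. Thus \eqref{M} is the identity \eqref{chain} with $\pi=\hat\pi$. By \eqref{Rl}, it implies
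\begin{equation}\label{KL}
I_U(\m;s-t)=-\gamma\int_t^se^{-\beta\tau}D_{\mu_\tau}\big(h_\tau\|\hat\pi(\tau,\mu_\tau)\big)d\tau\in[-\infty,0].
\end{equation}

\emph{Step 1: (i) implies (ii) and (iii).} Choose $\pi(y)\in\Oc(y)$ equal to $\hat\pi(y)$ almost everywhere, so that $\ell_{y,\pi(y)}=\ell_{y,\hat\pi(y)}$. By Proposition \ref{prop:reg} and \eqref{DPP}, Lemma \ref{lem:chain} applies to $U=V$ and $\pi$. This proves \eqref{M} for $s<T$. The case $s=T$ follows from \eqref{logbound} and the continuity of $V$. Now apply \eqref{KL} along a trajectory from $y$ with the constant kernel $\hat\pi(y)$, and divide by $s-t$. By Theorem \ref{thm:q}, the left side tends to $e^{-\beta t}q^*(y,\hat\pi(y))=0$ as $s\downarrow t$. This is \eqref{F}. Hence (ii) holds, and so does (iii) because $J^*$ is regular.

\emph{Step 2: each of (ii) and (iii) implies the following property.}
\begin{itemize}
\item[($*$)] Along every trajectory, \eqref{M} holds for $s<T$, and $s\mapsto U(s,\mu_s)$ is continuous on $[t,T]$.
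\end{itemize}
This is clear under (ii). Under (iii), identity \eqref{KL} holds for the local tests, which gives (b$'$). The trajectory in \eqref{F} is one of these tests, and \eqref{KL} gives (a$'$) for it. Lemma \ref{lem:chain} and the continuity of $U$ yield ($*$).

\emph{Step 3: \eqref{C}, \eqref{F} and ($*$) imply (i).} Letting $s\uparrow T$ in \eqref{KL} gives $J(\m)\le\hat J(t,\mu)$ for every trajectory from $(t,\mu)$. So $V\le U$.

For the opposite inequality, fix $(t,\mu)$ and $\varepsilon>0$. Consider the pieces of trajectories from $(t,\mu)$, with curve defined on some $[t,s]$ and kernels on $[t,s)$, such that $I_U(\m;s-t)\ge-\varepsilon(s-t)$. Order them by extension. Take a chain, and let $\bar s$ be the supremum of its end times. The chain has a countable cofinal subset, so its union has Borel kernels. By \eqref{holder} the union extends continuously to $\bar s$, and it can be prolonged to $T$ with the kernel $1$. The inequality passes to $s=\bar s$ by the continuity in ($*$) and monotone convergence, since $R\le L$. Thus every chain has an upper bound, and Zorn's lemma gives a maximal piece.

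If this piece ended at $s<T$, then \eqref{F} and \eqref{KL} at $(s,\mu_s)$ would give a further piece of some length $\Delta>0$ with $I_U\ge-\varepsilon\Delta$. This contradicts maximality. Hence $s=T$ and $U(t,\mu)\le V(t,\mu)+\varepsilon T$. We conclude that $\hat J=J^*$.

Now \eqref{F} and \eqref{KL} say that $q^*(y,\hat\pi(y))=0$ for every $y$. By \eqref{danskin}, $\hat\pi(y)$ coincides almost everywhere with an element of $\Oc(y)$. This proves (i).

\emph{Step 4: the remaining assertions.} With $\pi^*$ from Lemma \ref{lem:comp}, the candidate $(J^*,\gamma\log\pi^*)$ satisfies (i). Identity \eqref{gap} is \eqref{KL} with $s=T$. It shows that a trajectory is optimal if and only if $h_s=\hat\pi(s,\mu_s)$ almost everywhere for $ds\,\mu_s(dx)\rho(da)$. Optimal trajectories exist by Proposition \ref{prop:reg}. \ep

\begin{Remark}\label{rem:cont}
Suppose that a candidate satisfying (i)--(iii) has $\hat q_e$ continuous, and bounded on $\{t\le T'\}$ for each $T'<T$. Differentiating \eqref{M} at $s=t$ gives $q^*(t,\mu,h)=\E_{\mu,h}[\hat q_e-\gamma\log h]$ for all $h\in\Kc$, which is the conclusion of \cite[Theorem 4.4]{WY}. By Theorem \ref{thm:q}, this can happen only if the optimal initial policy is unique at every $(t,\mu)$. In all other models, Theorem \ref{thm:main} describes the solutions that take the place of the continuous one.
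\end{Remark}

\begin{Remark}
Nondegeneracy is used only through Proposition \ref{prop:reg}. In particular, the proof that (ii) or (iii) implies $\hat J=J^*$ remains valid for degenerate volatility.
\end{Remark}

\section{Examples}\label{sec:ex}

In this section $d=1$, $\Ac=[-1,1]$, $\rho$ is uniform, $b=a$, $r=0$ and $\beta=0$. Put $\lambda(\mu):=\int\tanh x\,\mu(dx)$. For $c\in\R$, let $u_c$ be the smooth solution with bounded derivatives of the semilinear equation
\[
\partial_su_c+\tfrac12\partial_x^2u_c+\gamma\log\int e^{a\partial_xu_c/\gamma}\rho(da)=0,\qquad u_c(T,x)=c\tanh x,
\]
and let $\pi_c(a|s,x)$ be the density proportional to $e^{a\partial_xu_c(s,x)/\gamma}$. We have $u_{-c}(s,x)=u_c(s,-x)$. By the strong maximum principle, $\partial_xu_c$ has the sign of $c$, and hence so does the mean of $\pi_c$. When $\sigma=1$, It\^o's formula gives, along every trajectory,
\begin{equation}\label{lin}
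\int u_c(s,\cdot)\,d\mu_s-\int u_c(t,\cdot)\,d\mu=\gamma\int_t^s\E_{\mu_\tau,h_\tau}[\log\pi_c(\cdot|\tau,\cdot)]\,d\tau.
\end{equation}
In particular, $\pi_c$ is the unique optimal policy for the terminal reward $c\lambda(\mu)$.

\subsection{A Smooth Model without a Continuous Solution}\label{sec:ex1}

Let $\sigma=1$ and $g(x,\mu)=K\lambda(\mu)^2$. A kernel in $\Kc$ that does not depend on $x$ and has positive mean leads from $(0,\delta_0)$ to $\lambda(\mu_T)>0$. We can therefore fix $K$ so large that $J^*(0,\delta_0)>0$.

Let $\mu$ be symmetric with $J^*(t,\mu)>0$. Since $R\le0$, an optimal trajectory from $(t,\mu)$ has $\bar\lambda:=\lambda(\mu_T)\ne0$. The inequality $K\lambda^2\ge2K\bar\lambda\lambda-K\bar\lambda^2$ shows that it is also optimal for the terminal reward $c\lambda$ with $c=2K\bar\lambda$. Its policy is thus $\pi_c$. Its mirror image is optimal too and has policy $\pi_{-c}$. So $\Oc(t,\mu)$ contains two kernels whose means have opposite signs $\mu$-a.e.

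By Theorem \ref{thm:q}, there is no essential q-function at $(t,\mu)$ in the pointwise sense of \cite{WY}. By Remark \ref{rem:cont}, no bounded continuous $\hat q_e$ satisfies (ii) or (iii). Moreover, the uniform test policy started from $(0,\delta_0)$ stays at such points during an interval of time, since it preserves symmetry and $J^*$ is continuous. Theorem \ref{thm:main} applies to this model.

\subsection{Forward Continuity Cannot Be Omitted}

Let $\sigma=1$ and $g(x,\mu)=-|\lambda(\mu)|$. Put $U_\pm(t,\mu):=\int u_{\pm1}(t,\cdot)\,d\mu$ and $\hat J:=\min(U_+,U_-)$. Let $\hat q_e:=\gamma\log\pi_1$ where $U_+\le U_-$, and $\hat q_e:=\gamma\log\pi_{-1}$ elsewhere. Then $\hat J$ is regular and \eqref{C} holds. Two Lipschitz functions of time have the same derivative almost everywhere on the set where they agree, so \eqref{lin} gives \eqref{M} along every trajectory. However, $J^*\le0$, whereas \eqref{lin} with the kernel $1$ yields
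\[
\hat J(0,\delta_0)=u_1(0,0)=\gamma\int_0^TD_{\mu_s}\big(1\,\|\,\pi_1(\cdot|s,\cdot)\big)\,ds>0.
\]

\subsection{Nondegeneracy Cannot Be Omitted}\label{sec:ex3}

Let $\sigma=0$ and $g(x,\mu)=K\int(1-\cos(x-x'))\mu(dx')$. By translation invariance, $w(t):=J^*(t,\delta_x)$ does not depend on $x$, and $w(T)=0$. For small $c>0$, a bounded kernel with mean $c\,{\rm sign}(x)$ admits the trajectory $\mu_s=\frac12(\delta_{cs}+\delta_{-cs})$. Hence $w(0)>0$ for large $K$.

Suppose that a candidate $(J^*,\hat q_e)$ satisfies \eqref{C}, and \eqref{M} along all trajectories. If $h\in\Kc$ does not depend on $x$ and has mean $c_h$, then $s\mapsto\delta_{x+c_hs}$ is an $h$-trajectory. By \eqref{M} and Fubini's theorem, $w$ is absolutely continuous and
\[
w'(s)=\gamma\int\log\hat\pi(a|s,x,\delta_x)\,h(a)\rho(da)\qquad\text{for a.e. }(s,x).
\]
Let $h$ range over a countable dense family of densities. We find that, for a.e.\ $(s,x)$, the density $\hat\pi(\cdot|s,x,\delta_x)$ equals the constant $e^{w'(s)/\gamma}$. This forces $w'=0$ and contradicts $w(0)>w(T)$. Thus even a Borel solution may fail to exist for smooth degenerate data.

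\section{Conclusion}\label{sec:concl}

For bounded Lipschitz data and nondegenerate controlled volatility, the weak martingale characterization of \cite{WY} does not depend on the classical solvability of the exploratory HJB equation. Its forward continuous solutions exist and correspond exactly to the Borel selections of optimal initial policies. When these policies are not unique, an exact parameterization of the essential q-function cannot be both bounded and continuous. We have not treated unbounded coefficients, common noise or the convergence of learning algorithms, and these are natural next questions.

\appendix
\section{Proof of Proposition \ref{prop:reg}}\label{app}

We freeze the measure argument, replace the mean-field constraint by an exact penalty, and dualize the penalty. This expresses $V$ through single agent problems, for which we use the following interior estimate of Evans--Krylov and Schauder type; see \cite{Kry}, \cite{Wang} and \cite[Chapter XIV]{Lieb}. Write $z=(s,x)$, $|z-z'|:=|s-s'|^{1/2}+|x-x'|$ and $Q_\varrho:=(0,\varrho^2)\times\{|x|<\varrho\}$.

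\begin{Theorem}\label{thm:EK}
Given $d$ and $K\ge1$, there are $\alpha\in(0,1)$ and $C$ with the following property. Let $G(z,p,M)$ be convex in $(p,M)$ and $K$-Lipschitz in $p$, with $K^{-1}\Tr N\le G(z,p,M+N)-G(z,p,M)\le K\Tr N$ for $N\ge0$. Suppose that, for some $B>0$ and all $z,z'\in Q_1$,
\[
|G(z,0,0)|\le B,\qquad|G(z,p,M)-G(z',p,M)|\le K|z-z'|^\alpha(B+|p|+|M|).
\]
Then every bounded continuous viscosity solution of $\partial_s\phi+G(z,\nabla\phi,\nabla^2\phi)=0$ in $Q_1$ satisfies $\|\phi\|_{C^{1+\alpha/2,2+\alpha}(Q_{1/2})}\le C(\sup_{Q_1}|\phi|+B)$.
\end{Theorem}

\subsection{Frozen Problems}

Fix $t<T$. In this appendix, a \emph{curve} is a map $\eta:[t,T]\to\Pc_2$ with $\Wc_1(\eta_s,\eta_{s'})\le C_0|s-s'|^{1/2}$. For $\Lambda\ge1$, define the integrable weight
\[
\omega(s):=\big(\Lambda+\Lambda^{1/2}(T-s)^{-1/2}\big)e^{\Lambda(T-s)}.
\]
Let $\Fc$ be the convex set of pairs $f=(f^0,f^1)$ such that $f^0$ is bounded and Lipschitz on $[t,T]\times\R^d$ with $\Lip f^0(s,\cdot)\le\omega(s)$, and $f^1$ is bounded and $L$-Lipschitz on $\R^d$. For a curve $\eta$ and $f\in\Fc$, consider
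\begin{equation}\label{HJB}
\partial_su+F(s,x,\nabla u,\nabla^2u)+f^0=0,\qquad u(T,\cdot)=e^{-\beta T}g(\cdot,\eta_T)+f^1,
\end{equation}
where $F(s,x,\zeta):=\gamma e^{-\beta s}\log\int\exp\{H(s,x,\eta_s,a,e^{\beta s}\zeta)/\gamma\}\rho(da)$.

\begin{Lemma}\label{lem:pde}
There are $\Lambda$, $\alpha$ and $C_*$, depending only on $(d,L,T,\beta,\gamma)$, such that \eqref{HJB} has a bounded continuous solution $u=u^{\eta,f}$, of class $C^{1,2}$ on $[t,T)\times\R^d$, with
\begin{equation}\label{ubounds}
|\nabla u|\le C_*,\qquad\zeta^{\eta,f}:=e^{\beta s}(\nabla u,\nabla^2u)\in\Zc_t,\qquad L(1+|\nabla u|+|\nabla^2u|)\le\tfrac12\omega(s).
\end{equation}
\end{Lemma}
\textbf{Proof.} Below, $C$ does not depend on $\Lambda$, $t$, $\eta$, $f$ or $n$.

\emph{Step 1: approximation.} Let $h^1=1$, and let $h^2,h^3,\dots$ be the densities $\Gamma(\cdot|s,x,\eta_s,e^{\beta s}\zeta)$ for $(s,x,\zeta)$ in a countable dense set. Put
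\[
F_n(s,x,\zeta):=\max_{i\le n}e^{-\beta s}\int\big(H(s,x,\eta_s,a,e^{\beta s}\zeta)-\gamma\log h^i(a)\big)h^i(a)\rho(da).
\]
These operators are convex and Lipschitz in $\zeta$ and uniformly elliptic, with constants independent of $n$. Comparison with $i=1$ shows that a maximizing index satisfies $\int h^i\log h^i\,d\rho\le C(1+|\zeta|)$. It follows that
\begin{equation}\label{struct}
|F_n(z,0)|\le L,\qquad|F_n(z,\zeta)-F_n(z',\zeta)|\le C|z-z'|(1+|\zeta|).
\end{equation}
By the Gibbs variational formula and equicontinuity, $F_n\to F$ locally uniformly.

Let $u_n$ be the value function of the standard stochastic control problem with the $n$ actions $h^1,\dots,h^n$ whose Bellman equation is \eqref{HJB} with $F_n$ in place of $F$. It is a continuous viscosity solution of that equation \cite[Chapter 4]{YZ}. The entropy term is nonpositive and vanishes for the first action. Hence, for fixed $f$, the $u_n$ are uniformly bounded and approach their terminal value uniformly in $n$. By ellipticity, the square roots $\Sigma_{h^i}^{1/2}$ are Lipschitz in $x$ uniformly in $i$. Using the same control from two initial states, we get
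\[
\Lip\,u_n(s,\cdot)\le C\Big(1+\int_s^T\omega\Big)=C\Big(1+\int_0^{\Lambda(T-s)}(1+\xi^{-1/2})e^\xi d\xi\Big)\le Ce^{\Lambda(T-s)}.
\]

\emph{Step 2: rescaling.} Fix $s_0\in(t,T)$ and $x_0\in\R^d$. Put $B:=e^{\Lambda(T-s_0)}$ and $\varrho^2:=\frac12\min(T-s_0,1/\Lambda)$. Then $\varrho^2\omega\le2B$ on $[s_0,s_0+\varrho^2]$. For $s\in[0,1]$ and $x\in\R^d$, write $\bar s=s_0+\varrho^2s$ and $\bar x=x_0+\varrho x$, and define
\begin{align*}
\tilde u(s,x)&:=\varrho^{-1}\Big(u_n(\bar s,\bar x)-u_n(s_0+\varrho^2,x_0)-\int_{\bar s}^{s_0+\varrho^2}f^0(\tau,x_0)\,d\tau\Big),\\
\tilde f(s,x)&:=\varrho\big(f^0(\bar s,\bar x)-f^0(\bar s,x_0)\big),\qquad\tilde F(s,x,p,M):=\varrho F_n(\bar s,\bar x,p,M/\varrho).
\end{align*}
Then $\partial_s\tilde u+\tilde F(s,x,\nabla\tilde u,\nabla^2\tilde u)+\tilde f=0$. Since $\varrho\le1$, the operator $\tilde F$ retains the ellipticity and Lipschitz bounds of $F_n$, and satisfies \eqref{struct}. Moreover, $\tilde f(s,\cdot)$ and $\tilde u(1,\cdot)$ are $CB$-Lipschitz and vanish at the origin. Dynamic programming on $[\bar s,s_0+\varrho^2]$ therefore gives $|\tilde u(s,x)|\le CB(1+|x|)$. Here we drop the entropy for the upper bound and use the first action for the lower bound.

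\emph{Step 3: removing the source.} We have no uniform control of $\tilde f$ in time, so we subtract
\[
w(s,\cdot):=\int_s^1P_{\tau-s}*\tilde f(\tau,\cdot)\,d\tau,
\]
where $P_\theta$ is the heat kernel. This function solves $\partial_sw+\Tr\nabla^2w+\tilde f=0$, and $|w|\le CB$ on $Q_1$. For $j=0,1$ we have $\nabla^{j+1}w=\int_s^1\nabla^jP_{\tau-s}*\nabla\tilde f(\tau,\cdot)\,d\tau$. For $\theta\in(0,1]$, $\theta'\ge0$ and $x'\in\R^d$,
\[
\|\nabla^jP_\theta\|_{L^1}\le C\theta^{-1/2},\qquad
\|\nabla^jP_{\theta+\theta'}(\cdot+x')-\nabla^jP_\theta\|_{L^1}\le C\big(\sqrt{\theta'}+|x'|\big)^\alpha\theta^{-(1+\alpha)/2}.
\]
These bounds are integrable in $\theta$ because $\alpha<1$. Hence $\nabla w$ and $\nabla^2w$ have parabolic $C^\alpha$ norms at most $CB$. The function $\tilde u-w$ solves the equation of Theorem \ref{thm:EK} with
\[
G(z,p,M):=\tilde F\big(z,p+\nabla w(z),M+\nabla^2w(z)\big)-\Tr\nabla^2w(z).
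\]
The hypotheses hold with $K$ determined by the constants of $F_n$, and with $CB$ in place of $B$. Scaling back, on $[s_0,s_0+\varrho^2/4)\times\{|x-x_0|<\varrho/2\}$ we obtain
\begin{equation}\label{scaled}
|\nabla u_n|+\varrho^\alpha[\nabla u_n]_\alpha+\varrho|\nabla^2u_n|+\varrho^{1+\alpha}[\nabla^2u_n]_\alpha\le CB,
\end{equation}
where $[\cdot]_\alpha$ is the parabolic H\"older seminorm.

\emph{Step 4: choice of $\Lambda$.} By \eqref{scaled}, at $(s_0,x_0)$,
\[
1+|\nabla u_n|+|\nabla^2u_n|\le CB/\varrho\le CB\big(\Lambda^{1/2}+(T-s_0)^{-1/2}\big)=C\Lambda^{-1/2}\omega(s_0).
\]
We fix $\Lambda$ so large that the last inequality in \eqref{ubounds} holds. Then $B$ is bounded and $\varrho^2$ is comparable to $T-s_0$. So \eqref{scaled} gives the other two bounds, the H\"older estimate for distant points following from the supremum estimate. All bounds extend to $s_0=t$ by continuity. By the Arzel\`a--Ascoli theorem and the equation, a subsequence of $u_n$ converges locally in $C^{1,2}$ to the desired solution. \ep

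\subsection{Duality and Exact Penalization}

For a curve $\eta$ and $\nu\in\Pc_2$, let $\Cc(\eta,\nu)$ be the set of $\m=(\mu_s,h_s)_s$ that solve \eqref{FP} from $(t,\nu)$ with $\Lc_{\tau,\eta_\tau}$ in place of $\Lc_{\tau,\mu_\tau}$, and for which ${\rm Ent}(\m):=\int_t^Te^{-\beta s}\E_{\mu_s,h_s}[\log h_s]\,ds$ is finite. Their marginals satisfy \eqref{holder}. Define
\begin{align*}
R^\eta(\m)&:=\int_t^Te^{-\beta s}\E_{\mu_s,h_s}[r(s,\cdot,\eta_s,\cdot)]\,ds-\gamma\,{\rm Ent}(\m)+e^{-\beta T}\int g(x,\eta_T)\mu_T(dx),\\
P(\m,\eta)&:=\int_t^T\omega(s)\Wc_1(\mu_s,\eta_s)\,ds+L\Wc_1(\mu_T,\eta_T),\\
S(\eta,\nu)&:=\sup_{\m\in\Cc(\eta,\nu)}\{R^\eta(\m)-P(\m,\eta)\}.
\end{align*}
Write $\langle f,\eta\rangle:=\int_t^T\!\int f^0(s,\cdot)\,d\eta_s\,ds+\int f^1d\eta_T$, and define $\langle f,\m\rangle$ in the same way from the marginals of $\m$. Then
\begin{equation}\label{KR}
-P(\m,\eta)=\inf_{f\in\Fc}\{\langle f,\m\rangle-\langle f,\eta\rangle\}.
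\end{equation}
To see this, take nearly optimal bounded Kantorovich potentials on a fine time grid, glue them by a Lipschitz partition of unity, and multiply by $\omega\wedge n$ with $n$ large.

Let $\pi^{\eta,f}_s(a|x):=\Gamma(a|s,x,\eta_s,\zeta^{\eta,f}(s,x))$. For $u=u^{\eta,f}$, equation \eqref{HJB} reads
\begin{equation}\label{logpi}
\partial_su+\Lc_{s,\eta_s}u+e^{-\beta s}r(s,\cdot,\eta_s,\cdot)+f^0=\gamma e^{-\beta s}\log\pi_s^{\eta,f}.
\end{equation}
We apply It\^o's formula on $[t,T']$ and let $T'\uparrow T$. For $\m\in\Cc(\eta,\nu)$, this gives
\begin{equation}\label{verif}
\int u^{\eta,f}(t,\cdot)\,d\nu-R^\eta(\m)-\langle f,\m\rangle=\gamma\int_t^Te^{-\beta s}D_{\mu_s}(h_s\|\pi_s^{\eta,f})\,ds.
\end{equation}
The coefficients averaged over $\pi^{\eta,f}$ are bounded, measurable and continuous in $x$. So some element of $\Cc(\eta,\nu)$ has these kernels \cite[Chapter 6]{SV}, and the right side of \eqref{verif} vanishes for it. By \eqref{ubounds}, its entropy is at most a constant $K_0$ that does not depend on $\eta$ or $f$. Let $\Cc_0(\eta,\nu):=\Cc(\eta,\nu)\cap\{{\rm Ent}\le K_0\}$.

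\emph{Step 1: compactness and duality.} Identify $\m$ with the pair formed by its marginal curve and the measure $e^{-\beta s}h_s(a|x)\rho(da)\mu_s(dx)ds$. We use uniform $\Wc_1$ convergence for curves and weak convergence for measures. The functional ${\rm Ent}$ is the relative entropy of this measure with respect to $e^{-\beta s}\rho(da)\mu_s(dx)ds$. It is therefore convex and lower semicontinuous, and a bound on it makes the action marginals tight.

Let $\mathcal E$ be the compact set of curves with $\sup_sM_2(\eta_s)\le K_1$. We take $K_1$ so large that $\mathcal E$ contains all curves satisfying \eqref{holder} that start from the one or two initial laws under consideration. The frozen equation is linear in $\m$ and is stable under limits in $(\eta,\m)$. Hence $\Cc_0(\eta,\nu)$ is convex, the set $\{(\eta,\m):\eta\in\mathcal E,\ \m\in\Cc_0(\eta,\nu)\}$ is compact, and $R^\eta(\m)-P(\m,\eta)$ is upper semicontinuous on it.

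The function $R^\eta(\m)+\langle f,\m\rangle-\langle f,\eta\rangle$ is concave and upper semicontinuous in $\m$ on the compact convex set $\Cc_0(\eta,\nu)$, and affine in $f\in\Fc$. By Fan's minimax theorem \cite{Fan}, the maximum in $\m$ and the infimum in $f$ can be interchanged. With \eqref{KR} and \eqref{verif}, we obtain
\begin{equation}\label{dual}
S(\eta,\nu)=\inf_{f\in\Fc}\Big\{\int u^{\eta,f}(t,\cdot)\,d\nu-\langle f,\eta\rangle\Big\}.
\end{equation}
Indeed, the right side is attained by $R^\eta-P(\cdot,\eta)$ on $\Cc_0(\eta,\nu)$, and it is an upper bound on all of $\Cc(\eta,\nu)$ by \eqref{verif}.

\emph{Step 2: the penalty is exact.} By Step 1, there is a pair $(\eta,\m)$ that maximizes $R^\eta(\m)-P(\m,\eta)$ over $\eta\in\mathcal E$ and $\m\in\Cc(\eta,\nu)$. Let $\eta'\in\mathcal E$ be the marginal curve of $\m$. Apply It\^o's formula to $u=u^{\eta',f}$ along $\m$, using \eqref{logpi} for $\eta'$. By \eqref{ubounds}, replacing $\eta'_s$ by $\eta_s$ in $b$, $\Sigma$ and $r$ changes the left side of \eqref{logpi} by at most
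\[
L(1+|\nabla u|+|\nabla^2u|)\Wc_1(\eta_s,\eta_s')\le\tfrac12\omega(s)\Wc_1(\eta_s,\eta_s').
\]
The terminal reward changes by at most $L\Wc_1(\eta_T,\eta_T')$. Since $\langle f,\m\rangle=\langle f,\eta'\rangle$, it follows that
\[
\int u^{\eta',f}(t,\cdot)\,d\nu-\langle f,\eta'\rangle\ge R^\eta(\m)-P(\m,\eta)+\frac12\int_t^T\omega(s)\Wc_1(\eta_s,\eta_s')\,ds.
\]
The infimum of the left side over $f$ is $S(\eta',\nu)$, so maximality forces $\eta'=\eta$. Thus $\m$ is a trajectory whose discounted reward is $\max_{\mathcal E}S(\cdot,\nu)$. Conversely, the discounted reward of any trajectory from $(t,\nu)$ is at most the value of $S(\cdot,\nu)$ at its own marginal curve. Hence $\m$ is optimal and
\begin{equation}\label{maxinf}
V(t,\nu)=\max_{\eta\in\mathcal E}\ \inf_{f\in\Fc}\Big\{\int u^{\eta,f}(t,\cdot)\,d\nu-\langle f,\eta\rangle\Big\}.
\end{equation}

\emph{Step 3: regularity of $V$.} We use \eqref{maxinf} for $\mu$ and $\nu$ with the same $\mathcal E$. By \eqref{ubounds},
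\begin{equation}\label{Vlip}
|V(t,\mu)-V(t,\nu)|\le C\min\big\{\Wc_1(\mu,\nu),\ (T-t)^{-(1+\alpha)/2}\|\mu-\nu\|_\alpha\big\}.
\end{equation}
The $\Wc_1$ bound also holds at $t=T$. Let $\mu^1$ and $\mu^*$ be the marginals of a $1$-trajectory and of an optimal trajectory from $(t,\mu)$. By \eqref{DPP},
\[
V(s,\mu_s^1)-L(s-t)\le V(t,\mu)\le V(s,\mu_s^*)+L(s-t).
\]
Both $\mu_s^1$ and $\mu_s^*$ are within $C_0(s-t)^{1/2}$ of $\mu$ in $\Wc_1$. By It\^o's formula, they are also within $C(1+M_2(\mu))(s-t)$ of $\mu$ in $\|\cdot\|_\alpha$. Together with \eqref{Vlip}, this shows that $V$ is regular.

\emph{Step 4: optimal trajectories are Gibbs.} Let $\m$ be any optimal trajectory from $(t,\nu)$, with marginal curve $\eta$. Then $R^\eta(\m)\le S(\eta,\nu)\le V(t,\nu)=R^\eta(\m)$. Take a minimizing sequence $(f_n)$ in \eqref{dual}. By \eqref{verif},
\[
\int_t^TD_{\mu_s}(h_s\|\pi_s^{\eta,f_n})\,ds\longrightarrow0.
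\]
Along a subsequence, $\zeta^{\eta,f_n}$ converges locally uniformly to some $\zeta\in\Zc_t$. Pinsker's inequality then gives $h_s(a|x)=\Gamma(a|s,x,\mu_s,\zeta(s,x))$ almost everywhere for $ds\,\mu_s(dx)\rho(da)$. This completes the proof of Proposition \ref{prop:reg}. \ep

\end{document}
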